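# A GREEDY CONSTRUCTION OF MINIMAL HORN EXTENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(T,F)$ be a partially defined Boolean function of $n$ variables. A Horn extension of $(T,F)$ is minimal if its set of true vectors is minimal under inclusion. Makino, Hatanaka, and Ibaraki proved that polynomial time suffices to test whether a Horn disjunctive normal form (DNF) represents a minimal Horn extension, and to construct such a DNF when a Horn extension exists. We derive both results from one greedy pass over $T$. The pass chooses one term and one false vector for each member of $T$, and it never revises a choice. The test retains its known time bounds, while the bound for the construction drops from $O(n|T|(|F|+n|T|^2))$ to $O(n|T|(|F|+|T|))$. The latter time also suffices to decide whether there is exactly one minimal Horn extension.

**Key words.** partially defined Boolean function, Horn function, minimal extension, greedy algorithm

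**AMS subject classifications.** 68Q25, 68R05, 68T01

## 1. Introduction

A basic task in learning from examples is to explain a set $T\subseteq\{0,1\}^n$ of positive examples and a disjoint set $F\subseteq\{0,1\}^n$ of negative examples by a Boolean function from a prescribed class [3]. The pair $(T,F)$ is called a *partially defined Boolean function* (pdBf), and a function equal to 1 on $T$ and to 0 on $F$ is an *extension* of it. Horn functions are an attractive class for this purpose, because inference with them takes linear time [4]. The existence of a Horn extension is easy to decide [3]. It is less clear how to find a *minimal* one, that is, one with no other Horn extension below it.

Makino, Hatanaka, and Ibaraki [5] solved this problem. Their main result consists of the following two statements, where $|\varphi|$ is the number of literals in $\varphi$.

* Whether a Horn DNF $\varphi$ represents a minimal Horn extension can be decided in $O(|F||\varphi|+n|T||\varphi|+n|T|^2)$ time, and in $O(n|T|^2)$ time if $\varphi$ is canonical in the sense of section 3 [5, Theorem 5.1 and Corollary 5.1].
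* If a Horn extension exists, a canonical DNF of a minimal one can be constructed in $O(n|T|(|F|+n|T|^2))$ time [5, Theorem 5.2].

They also decide the uniqueness of a minimal Horn extension within the second bound [5, Theorem 5.4]. Their proof, the only earlier one known to us, starts with the test. Nonminimality is expressed by a family of non-Horn satisfiability problems. Several reductions turn these into Horn problems, which are solved with a linear time algorithm for unique Horn satisfiability (see [7]). The construction then calls the test up to $n|T|$ times and rebuilds the DNF after each failure.

We proceed in the opposite direction and construct a minimal extension directly. Each $v\in T$ receives a term together with a *witness*, which is a minimal false vector strictly above $v$ within an allowed range. One inclusion of sets (Lemma 3.2) shows that the process never gets stuck. One intersection with a witness (Lemma 4.2) shows that no term can be weakened. To test a given $\varphi$, we run the same construction below $\varphi$ and see whether it returns the same function. These arguments already give polynomial time, and a short implementation lemma (Lemma 4.3) gives the precise bounds. The only outside results used are the intersection characterization of Horn functions and linear time forward chaining.

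Several ingredients are borrowed. Canonical DNFs and the sets $I_F(v)$ of section 3 are taken from [3, 5]. The choice of a vector $v$ with the smallest such set occurs in the proof of [5, Lemma 5.7], and Lemma 3.2 is close to [5, Lemma 5.4]. Intersecting a counterexample with a stored vector is familiar from the learning algorithm of Angluin, Frazier, and Pitt [1]. Lemma 4.3 is a simple version of the merging method for terminal strong components of directed hypergraphs, described by Allamigeon [2]. Our contribution is the greedy pass with its witnesses, and the reduction of the test to it.

Sections 2 and 3 fix notation and prove two elementary lemmas. Section 4 treats generation, checking, and uniqueness, in this order.

## 2. Preliminaries

Let $V=\{1,\dots,n\}$. We identify a vector with the set of its coordinates equal to 1, and a DNF with the function it represents. We write $F(f)$ for the set of false vectors of $f$, and $g\le f$ if $F(f)\subseteq F(g)$. A term $t$ is an *implicant* of $f$ if $t\le f$.

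A DNF is *Horn* if none of its terms has two negative literals, and a function is Horn if it has such a DNF. For $a\subseteq V$ and $l\in V\setminus a$, put

$$t(a,l)=\Big(\bigwedge_{j\in a}x_j\Big)\bar x_l .$$

This term is 1 at $w$ exactly when $a\subseteq w$ and $l\notin w$. Running times refer to the usual random access machine. In stating them we assume $T\ne\emptyset$ and count an empty term as one literal.

**Proposition 2.1** (see [6]). *A function $f$ is Horn if and only if $w,w'\in F(f)$ implies $w\cap w'\in F(f)$.*

**Proposition 2.2** (forward chaining [4]). *Given a Horn DNF $\varphi$ and $a\subseteq V$, one can find the least false vector of $\varphi$ containing $a$, or conclude that no false vector contains $a$, in $O(n+|\varphi|)$ time.*

The same time suffices to test whether a Horn term is an implicant of $\varphi$. Indeed, $\bigwedge_{j\in a}x_j$ is an implicant if and only if no false vector contains $a$, and $t(a,l)$ is an implicant if and only if no false vector contains $a$ or the least one contains $l$.

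By Proposition 2.1, changing the value of a Horn function at $V$ leaves it Horn. Thus, when $V\in T$, the minimal Horn extensions of $(T,F)$ are obtained bijectively from those of $(T\setminus\{V\},F)$ by adding the term $x_1x_2\cdots x_n$. We therefore assume $V\notin T$ in all constructions. If $V$ was removed from $T$, this term is appended to the result.

## 3. Closures and canonical Horn DNFs

For a family $X$ of vectors and $a\subseteq V$, define

$$\mathrm{cl}_X(a)=\bigcap\{w\in X\mid a\subseteq w\},\qquad I_X(a)=\mathrm{cl}_X(a)\setminus a,$$

where an empty intersection is $V$. An index $l\notin a$ belongs to $I_X(a)$ exactly when $t(a,l)$ vanishes on $X$. Adding a vector $u$ to $X$ has the following effect:

$$I_{X\cup\{u\}}(a)=\begin{cases}I_X(a)\cap u&\text{if }a\subseteq u,\\ I_X(a)&\text{otherwise.}\end{cases}\tag{3.1}$$

A DNF $\bigvee_{v\in T}t(v,l_v)$ with $l_v\in I_F(v)$ for all $v\in T$ is called *canonical*. Such a DNF is 1 on $T$ and 0 on $F$, so it is a Horn extension.

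**Lemma 3.1** (see [3]). *A pdBf $(T,F)$ with $V\notin T$ has a Horn extension if and only if $I_F(a)\neq\emptyset$ for all $a\in T$.*

*Proof.* If all these sets are nonempty, a canonical DNF exists. If $I_F(a)=\emptyset$, then $a\neq V$ is an intersection of members of $F$, so every Horn function vanishing on $F$ vanishes at $a$. $\square$

The next lemma tells us which sets $I_X(a)$ can be emptied by the update (3.1).

**Lemma 3.2.** *Let $v\subsetneq u\subseteq \mathrm{cl}_X(v)$. If $a\subseteq u$ and $I_X(a)\cap u=\emptyset$, then $I_X(a)\subsetneq I_X(v)$.*

*Proof.* Every member of $X$ containing $v$ contains $u$, and hence $a$. Therefore $\mathrm{cl}_X(a)\subseteq\mathrm{cl}_X(v)$, and

$$I_X(a)\subseteq \mathrm{cl}_X(v)\setminus u\subsetneq \mathrm{cl}_X(v)\setminus v=I_X(v).\qquad\square$$

## 4. Minimal Horn extensions

### 4.1. Generating a minimal Horn extension

In the following algorithm, $U$ is the set of true vectors that still need a term.

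**Algorithm GREEDY**

*Input:* A pdBf $(T,F)$ with $V\notin T$.

*Output:* A canonical DNF of a minimal Horn extension, or "no" if no Horn extension exists.

**Step 1:** Set $U:=T$, let $\psi$ be the empty DNF, and set $I(a):=I_F(a)$ for all $a\in T$. If some $I(a)$ is empty, answer "no" and stop.

**Step 2:** If $U=\emptyset$, return $\psi$. Otherwise remove from $U$ a vector $v$ with the smallest $|I(v)|$.

**Step 3:** Call $u$ a *candidate* if

$$v\subsetneq u\subseteq v\cup I(v)\quad\text{and}\quad\psi(u)=0 .$$

Choose a candidate $u$ that is minimal under inclusion. This is the *witness* of $v$.

**Step 4:** Choose any $l\in u\setminus v$ and set $\psi:=\psi\vee t(v,l)$. For every $a\in U$ with $a\subseteq u$, set $I(a):=I(a)\cap u$. Go to Step 2.

The answer "no" is correct by Lemma 3.1. Assume from now on that it is not given.

**Lemma 4.1.** *Step 3 always has a candidate. The output is a canonical DNF of $(T,F)$ that vanishes at every witness.*

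*Proof.* Let $G$ consist of $F$ and the witnesses chosen so far. We show that whenever Step 2 is entered,

(i) $\psi$ vanishes on $G$, and

(ii) $I(a)=I_G(a)\neq\emptyset$ for all $a\in U$.

Both hold initially. Suppose that they hold when $v$ is selected. The DNF $\psi$ vanishes on $G$, and also at $V$, since each of its terms has a negative literal. By Proposition 2.1 it vanishes at $\mathrm{cl}_G(v)=v\cup I(v)$. This vector is a candidate, by (ii).

The old terms vanish at the witness $u$ because $u$ is a candidate. The new term $t(v,l)$ vanishes at $u$ because $l\in u$, and on $G$ because $l\in I_G(v)$. This preserves (i).

The equality in (ii) is preserved by (3.1). If Step 4 emptied some $I(a)$ with $a\in U$, Lemma 3.2 would give $|I(a)|<|I(v)|$ before the update, against the choice of $v$. This preserves (ii).

Finally, each $v\in T$ receives one term $t(v,l)$, with $l\in I_G(v)\subseteq I_F(v)$. Hence the output is canonical. $\square$

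**Lemma 4.2.** *The output $\psi$ is a minimal Horn extension of $(T,F)$.*

*Proof.* Suppose that $g\le\psi$ is a Horn extension different from $\psi$. Let $t(v,l)$ be the earliest term of $\psi$ that is not an implicant of $g$, and let $u$ be the witness of $v$. There is a vector $w$ with $g(w)=0$, $v\subseteq w$, and $l\notin w$.

Lemma 4.1 gives $g(u)\le\psi(u)=0$, so $g(u\cap w)=0$ by Proposition 2.1. Consequently $u\cap w\ne v$, because $g(v)=1$. Moreover, all earlier terms vanish at $u\cap w$, because they are implicants of $g$. Thus $u\cap w$ was a candidate when $u$ was chosen. Since $l\in u\setminus w$, this contradicts the minimality of $u$. $\square$

Only the running time remains. To carry out Step 3, one may compute, for each $j\in I(v)$, the least false vector of $\psi$ containing $v\cup\{j\}$. These vectors are candidates, and every candidate contains one of them, so one with the fewest elements is a minimal candidate. By Proposition 2.2, GREEDY then takes $O(n|T|(|F|+n|T|))$ time, which is already below the bound of [5]. The next lemma saves a factor $n$ in Step 3.

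**Lemma 4.3.** *Let $\psi$ consist of $m$ terms of the form $t(a,l)$, and let $v\subsetneq c\subseteq V$ with $\psi(c)=0$. Call $u$ a candidate if $v\subsetneq u\subseteq c$ and $\psi(u)=0$. The sets $u\setminus v$, for all minimal candidates $u$, can be found in $O(n(m+1))$ time.*

*Proof.* We maintain a partition of $c\setminus v$ into blocks, starting from singletons, such that

$$\text{a candidate that meets a block contains it.}\tag{4.1}$$

When a block $B$ is created, look for a term $t(a,l)$ equal to 1 at $v\cup B$. If there is none, call $B$ a *sink*. Otherwise put $p(B)=l$. Then $l\notin v\cup B$, and every candidate containing $B$ contains $l$. In particular $l\in c$, so $l$ lies in another block. We say that $B$ *points to* the block currently containing $p(B)$.

As long as the pointers form a cycle, replace the blocks of one cycle by their union. A candidate meeting one of these blocks contains all of them, so (4.1) is preserved. When no cycle remains, the pointers lead from every block to a sink. Hence every candidate contains $v\cup B$ for some sink $B$. The sets $v\cup B$, with $B$ a sink, are themselves candidates and are pairwise incomparable. They are therefore exactly the minimal candidates.

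Fewer than $2n$ blocks are ever created. We keep a table giving the block of each element and, for each block $B$, the $m$ numbers $|a\cap B|$. Since $a\subseteq v\cup B$ is equivalent to $|a\cap B|=|a\setminus v|$, the search for $p(B)$ takes $O(m)$ time. The numbers for a union are the sums of those for its parts, and each block is a part at most once. All this costs $O(n(m+1))$.

Searching for a cycle and updating the table take $O(n)$ time per merge. Every block on a cycle contains the index of a negative literal of $\psi$, so each merge decreases the number of blocks containing such an index. Hence there are at most $m$ merges. $\square$

**Theorem 4.1.** *Given a pdBf $(T,F)$, one can construct a canonical DNF of a minimal Horn extension, or find that no Horn extension exists, in $O(n|T|(|F|+|T|))$ time. If the sets $I_F(a)$, $a\in T$, are given, $O(n|T|^2)$ time suffices and $F$ need not be read.*

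*Proof.* GREEDY is correct by Lemmas 3.1, 4.1, and 4.2. It uses $F$ only to compute the sets $I_F(a)$, which takes $O(n|T||F|)$ time. Each of the $|T|$ iterations takes $O(n|T|)$ time, by Lemma 4.3 with $c=v\cup I(v)$. $\square$

*Example 4.1.* Write $34$ for $\{3,4\}$, and so on. The pdBf of [5, Example 2.1] has $n=4$, $T=\{123,34,24\}$, and $F=\{3,12,23\}$. Initially $I(123)=\{4\}$, $I(34)=\{1,2\}$, and $I(24)=\{1,3\}$. The first iteration treats $123$, with witness $1234$. Let the second treat $34$, whose minimal candidates are $134$ and $234$.

The witness $234$ reduces $I(24)$ to $\{3\}$, and the output is

$$x_1x_2x_3\bar x_4\vee\bar x_2x_3x_4\vee x_2\bar x_3x_4 .$$

The witness $134$ instead produces a term that is 1 at $234$. The only minimal candidate for $24$ is then $124$, and the output is

$$x_1x_2x_3\bar x_4\vee\bar x_1x_3x_4\vee\bar x_1x_2x_4 .$$

These are the two minimal Horn extensions listed in [5].

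### 4.2. Checking the minimality of a Horn DNF

The test applies Theorem 4.1 to the pdBf $(T,F(\varphi))$. Although $F(\varphi)$ may be exponentially large, it never has to be listed.

**Algorithm TEST**

*Input:* A pdBf $(T,F)$ and a Horn DNF $\varphi$.

*Output:* "Yes" if $\varphi$ represents a minimal Horn extension of $(T,F)$, and "no" otherwise.

**Step 1:** Evaluate $\varphi$ on $T\cup F$. If it is not an extension, answer "no" and stop.

**Step 2:** Compute $I_{F(\varphi)}(a)$ for all $a\in T$ by forward chaining. From these sets, construct by Theorem 4.1 a minimal Horn extension $\psi$ of $(T,F(\varphi))$.

**Step 3:** Answer "yes" if all terms of $\varphi$ are implicants of $\psi$, and "no" otherwise.

**Theorem 4.2.** *Given a pdBf $(T,F)$ and a Horn DNF $\varphi$, Algorithm TEST decides whether $\varphi$ represents a minimal Horn extension of $(T,F)$ in $O(|F||\varphi|+n|T||\varphi|+n|T|^2)$ time.*

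*Proof.* Suppose that $\varphi$ passes Step 1. The Horn extensions of $(T,F(\varphi))$ are exactly the Horn extensions $g$ of $(T,F)$ with $g\le\varphi$, and $\varphi$ is one of them. Hence $\psi$ exists, satisfies $\psi\le\varphi$, and is minimal for $(T,F)$ as well. It follows that $\varphi$ is minimal if and only if $\varphi\le\psi$, which is what Step 3 tests.

Let $\varphi$ have $k\le|\varphi|$ terms. Step 1 takes $O((|T|+|F|)|\varphi|)$ time. By Proposition 2.2 and Theorem 4.1, Step 2 takes $O(|T||\varphi|+n|T|^2)$ time. Since $|\psi|\le n|T|$, Step 3 takes $O(kn|T|)$ time. $\square$

For a canonical $\varphi$, Step 1 is unnecessary, $k=|T|$, and $|\varphi|\le n|T|$. The same estimates give the following.

**Corollary 4.1.** *If $\varphi$ is given as a canonical DNF of $(T,F)$, its minimality can be decided in $O(n|T|^2)$ time.*

### 4.3. Uniqueness of a minimal Horn extension

Let $\psi=\bigvee_{v\in T}t(v,l_v)$ be the output of GREEDY. For $v\in T$, let $\psi_v$ be the disjunction of those terms $t(a,l_a)$ for which $|I_F(a)|<|I_F(v)|$. The following criterion is a counterpart of [5, Lemmas 5.7 and 5.8].

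**Lemma 4.4.** *The pdBf $(T,F)$ has a minimal Horn extension other than $\psi$ if and only if there are $v\in T$ and $u\subseteq V$ with*

$$v\subsetneq u\subseteq\mathrm{cl}_F(v),\qquad \psi_v(u)=0,\qquad l_v\notin u.\tag{4.2}$$

*Proof.* Every Horn extension lies above a minimal one. So another minimal extension exists if and only if $\psi\not\le g$ for some Horn extension $g$.

Given such a $g$, choose a term $t(v,l_v)\not\le g$ with the smallest $|I_F(v)|$. Then $\psi_v\le g$. Take $w\in F(g)$ with $v\subseteq w$ and $l_v\notin w$, and put $u=w\cap\mathrm{cl}_F(v)$. Proposition 2.1 gives $g(u)=0$. Hence $u\neq v$ and $\psi_v(u)=0$, so (4.2) holds.

Conversely, assume (4.2). Suppose that some $a\in T$ satisfies $a\subseteq u$ and $I_F(a)\cap u=\emptyset$. Then $t(a,l_a)$ is 1 at $u$, and it is a term of $\psi_v$ by Lemma 3.2, a contradiction. In particular, $u\notin T$. By (3.1) and Lemma 3.1, $(T,F\cup\{u\})$ has a Horn extension $g$. Now $g(u)=0$, whereas the term $t(v,l_v)$ gives $\psi(u)=1$. $\square$

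**Theorem 4.3.** *Whether a pdBf $(T,F)$ has exactly one minimal Horn extension can be decided in $O(n|T|(|F|+|T|))$ time.*

*Proof.* Run GREEDY, and answer "no" if there is no Horn extension. Otherwise, for each $v\in T$, apply Lemma 4.3 to $\psi_v$ with $c=\mathrm{cl}_F(v)$. The lemma applies because $\psi_v$ vanishes on $F\cup\{V\}$, and hence at $c$. Condition (4.2) has a solution for this $v$ exactly when some minimal candidate omits $l_v$. These tests take $O(n|T|^2)$ time in total. $\square$

## 5. Conclusion and future research

A minimal Horn extension can be built one term at a time, provided that the true vector with the fewest remaining choices is served first and its witness is kept false afterward. This yields both parts of the main result of [5] and shortens the time for the construction by a factor $n|T|$ in the term that does not involve $F$.

We have considered minimality under inclusion only; minimizing the number of true vectors is NP-hard [5]. The question raised in [5], whether all minimal Horn extensions can be listed in polynomial total time, is not settled here.
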